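# One Conditional Expectation for the SCOPE and REACH Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

SCOPE and REACH estimate the probability that a generative sequence model emits a given outcome token. Solo et al. proved that both are unbiased and that the variance of REACH never exceeds that of Monte Carlo, of SCOPE, or of any importance sampler that changes only the outcome probability. Their proof has four separate parts, including a term-by-term comparison of covariances. We derive all of these guarantees from one identity: given the outcome-free timeline, each competing estimator has conditional mean equal to REACH. The proof consists of a one-step check of a sampling rule and two one-line sums. It applies to every model and stopping rule, and it also shows that REACH is a Rao–Blackwellization of SCOPE.

## 1 Introduction

A generative model of electronic health records assigns a patient a risk by simulating possible futures. The simplest estimate is the fraction of those futures that contain the outcome. Simulation is expensive, and this fraction is uninformative when the outcome is rare. Solo et al. [1] therefore proposed two estimators, SCOPE and REACH, that use the probability assigned to the outcome at every step.

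Their main theoretical result is that both estimators are unbiased and that REACH has the least variance among Monte Carlo, SCOPE, REACH and the naive importance samplers. They treat Monte Carlo and importance sampling by conditioning, each time after matching two sample spaces. SCOPE is treated by other means: its mean has its own derivation, and its variance is compared with that of REACH by changing measure in every entry of a covariance matrix.

We show that SCOPE needs no separate treatment. Once all the estimators are defined on one probability space, their means and variances follow together. The paper contributes the following.

- **One identity** *(all estimators).* Unbiasedness, the three variance comparisons and the Rao–Blackwell statements all come from equation (3) below.
- **No covariance calculation** *(SCOPE).* The comparison with REACH reduces to the fact that hazard times survival probability is the probability of first occurrence.
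- **A stronger guarantee** *(REACH).* The comparison with SCOPE comes with an exact variance gap and holds for every nonnegative convex loss.

### 1.1 Problem Statement

Fix a finite vocabulary, an outcome token $O$, and a patient's observed history. After generating a prefix $x$, the model emits token $a$ with probability $P(a\mid x)$. We write $P(x)$ for the probability that a timeline begins with $x$, and $X_{<t}$ for the first $t-1$ tokens of $X$.

A timeline is cut at its first $O$. Let $T_O$ be the index of that token, with $T_O=\infty$ if there is none. A stopping rule, which depends only on the tokens generated so far, closes the outcome window at index $T_E$. The target is $\mu=\mathbb P(T_O<T_E)$.

If the window closes without an outcome, we let the model emit an extra padding token forever, with probability one. This absorbs the stopping rule into $P$ and gives
$$\mu=\mathbb P(T_O<\infty).$$

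For a prefix $x$ not containing $O$, the *hazard* is $h(x)=P(O\mid x)$. The *outcome-avoiding model* $\hat P$ never emits $O$ and satisfies
$$P(a\mid x)=(1-h(x))\,\hat P(a\mid x)\qquad(a\ne O).\tag{1}$$
Where $h(x)=1$, any distribution on the tokens other than $O$ may serve as $\hat P(\cdot\mid x)$.

## 2 Description of the Estimators

Each estimator averages $n$ independent copies of a single-timeline score. The Monte Carlo estimator $M_0$ averages $m=\mathbf 1\{T_O(X)<\infty\}$ with $X\sim P$. Padding has hazard zero, so the sum and product below agree with those of [1], which stop at the end of the window.

### 2.1 SCOPE

The estimator $\mathcal S$ averages the total hazard along an ordinary timeline:
$$S=\sum_{t\ge1}h(X_{<t})\,\mathbf 1\{T_O(X)\ge t\},\qquad X\sim P.$$

### 2.2 REACH

The estimator $\mathcal R$ averages
$$R=1-\prod_{t\ge1}\bigl(1-h(Y_{<t})\bigr),\qquad Y\sim\hat P.$$
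If $Y$ meets a prefix of hazard one, then $R=1$ whatever follows. The free choice in (1) therefore does not affect the law of $R$.

### 2.3 Naive Importance Sampling

A *naive proposal* $Q$ replaces $h$ by another hazard $q$ and keeps the relative probabilities of the other tokens:
$$Q(O\mid x)=q(x),\qquad Q(a\mid x)=(1-q(x))\,\hat P(a\mid x)\quad(a\ne O).\tag{2}$$
Where $h(x)=1$, we choose $\hat P$ to fit $Q$. The estimator $\mathcal W$ draws $X'\sim Q$ and averages the score $W$, which is $P(X')/Q(X')$ if $X'$ ends in $O$ and is $0$ otherwise.

We make the usual support assumption that $Q(xO)>0$ whenever $P(xO)>0$. It is implicit in [1], and without it $W$ is biased.

## 3 Related Work

The closest work is Solo et al. [1]. The theorem is theirs, apart from the identity $\mathbb E[S\mid Y]=R$ and the exact gap that it gives. So is the probability space that we use, an outcome-free timeline with a Bernoulli trial at each position. They condition the Monte Carlo and importance sampling scores on that timeline, and their importance sampling argument ends with the same cancellation as ours. Our step is to read the whole ordinary timeline off this space by a one-step check, and then to condition SCOPE as well. Their remark that SCOPE is not itself a Rao–Blackwellization is consistent with this, since here SCOPE is the estimator being improved.

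Both estimators have earlier relatives. SCOPE is the total hazard estimator studied by Ross [2] and by Lieberman and Ross [3]. Glasserman [4] and Re et al. [5] give conditions under which replacing increments by their conditional means reduces variance. Sampling conditionally on one-step survival appears in Glasserman and Staum [6] and, for autoregressive models, in the work of Boyd and coauthors [7, 8, 9]. Theorem 1 of [8] compares the continuous-time form of REACH with Monte Carlo by noting that an unbiased $[0,1]$-valued score has variance at most $\mu(1-\mu)$. That argument is already very short, but it gives no comparison with SCOPE or with other proposals.

The ideas behind our two sums are classical. The first is that averaging over a random killing time turns a killed sum into a discounted sum; see Fox and Glynn [10] for the simulation of discounted costs. The second is inverse-probability weighting, as in Horvitz and Thompson [11]. We claim only their use to shorten this proof, and we know of no earlier statement that REACH is the conditional mean of SCOPE. No result from these papers is assumed below.

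## 4 Proofs

**Theorem.** *For every model, outcome, stopping rule and naive proposal, the timelines $X\sim P$, $X'\sim Q$ and $Y\sim\hat P$ can be drawn jointly so that, almost surely,*
$$\mathbb E[m\mid Y]=\mathbb E[S\mid Y]=\mathbb E[W\mid Y]=R.\tag{3}$$
*The estimators $M_0,\mathcal S,\mathcal W,\mathcal R$ are unbiased for $\mu$, and*
$$\operatorname{Var}(\mathcal R)\le\min\{\operatorname{Var}(M_0),\operatorname{Var}(\mathcal S),\operatorname{Var}(\mathcal W)\}.$$
*The three variance gaps equal $\mathbb E[(Z-R)^2]/n$ for $Z=m,S,W$, respectively.*

### 4.1 Derivation of a Common Sample Space

Draw $Y\sim\hat P$ and, independently, i.i.d. uniform variables $U_1,U_2,\dots$ on $(0,1)$. Put
$$h_t=h(Y_{<t}),\qquad \tau=\min\{t:U_t\le h_t\},$$
with $\min\emptyset=\infty$. Let $X=Y_{<\tau}O$ if $\tau<\infty$, and let $X=Y$ otherwise.

Then $X\sim P$. Indeed, the event that $X_{<t}$ equals an outcome-free prefix $x$ depends only on $Y_{<t}$ and $U_{<t}$. Given this event, $U_t$ is uniform and $Y_t$ is an independent draw from $\hat P(\cdot\mid x)$. So $X_t=O$ with probability $h(x)$, and $X_t=a\ne O$ with probability $(1-h(x))\hat P(a\mid x)=P(a\mid x)$.

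By (2), the same construction with $q$ in place of $h$ gives a time $\tau'$ and a timeline $X'\sim Q$.

### 4.2 Unbiasedness of $\mathcal S$ (SCOPE) and $\mathcal R$ (REACH)

Given $Y$, the time $\tau=T_O(X)$ is the first success in independent trials with success probabilities $h_t$. Hence
$$p_t:=\mathbb P(\tau=t\mid Y)=h_t\,\mathbb P(\tau\ge t\mid Y)=h_t\prod_{s<t}(1-h_s).$$
The score $R$ is the conditional probability that some trial succeeds, so
$$\mathbb E[m\mid Y]=\sum_tp_t=R.$$
Since $S=\sum_th_t\mathbf 1\{\tau\ge t\}$ has nonnegative terms,
$$\mathbb E[S\mid Y]=\sum_th_t\,\mathbb P(\tau\ge t\mid Y)=\sum_tp_t=R.\tag{4}$$
Taking expectations gives $\mathbb ES=\mathbb ER=\mathbb Em=\mu$.

### 4.3 Unbiasedness of $\mathcal W$ (Importance Sampling)

Let $p'_t=\mathbb P(\tau'=t\mid Y)$. Multiplying the next-token probabilities in (1) and (2) gives
$$P(Y_{<t}O)=\hat P(Y_{<t})\,p_t,\qquad Q(Y_{<t}O)=\hat P(Y_{<t})\,p'_t.$$
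The common factor is almost surely positive. Thus $W=p_t/p'_t$ on $\{\tau'=t\}$, and the support assumption gives $p_t=0$ whenever $p'_t=0$. Therefore
$$\mathbb E[W\mid Y]=\sum_{t:\,p'_t>0}p'_t\,\frac{p_t}{p'_t}=\sum_tp_t=R.\tag{5}$$
This completes (3) and shows that $\mathbb EW=\mu$.

### 4.4 Characterization of the Variances

Let $Z$ be $m$, $S$ or $W$, and square $Z-\mu=(R-\mu)+(Z-R)$. The cross term is integrable because $R$ is bounded, and it has mean zero by (3). Hence
$$\operatorname{Var}(Z)=\operatorname{Var}(R)+\mathbb E[(Z-R)^2],\tag{6}$$
where both sides may be infinite. Averaging $n$ independent copies divides each variance by $n$. This proves the theorem. $\blacksquare$

## 5 Results

The table shows what replaces each part of the original proof.

| Claim | Argument in [1] | Argument here |
|---|---|---|
| REACH is unbiased and Rao–Blackwellizes Monte Carlo | Probability-preserving bijection between complementary events, then conditioning | Section 4.1 and the definition of $R$ |
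| SCOPE is unbiased | Indicator decomposition and conditioning on each prefix | Equation (4) |
| REACH has variance at most that of SCOPE | Second derivation of REACH by importance sampling, then a change of measure in each variance and covariance term | Equation (4) again |
| REACH Rao–Blackwellizes naive importance sampling | Set-valued map that preserves probabilities and weights, then conditioning | Section 4.1 again and equation (5) |

**Variance formulas.** The two closed forms in [1] follow at once. Given $Y$, the score $m$ is Bernoulli with mean $R$, so (6) gives their spontaneity formula
$$\operatorname{Var}(M_0)-\operatorname{Var}(\mathcal R)=\tfrac1n\mathbb E[\operatorname{Var}(m\mid Y)]=\tfrac1n\mathbb E[R(1-R)].$$
Since $\mathbb E[m^2]=\mathbb Em=\mathbb ES$, we also have
$$\operatorname{Var}(\mathcal S)-\operatorname{Var}(M_0)=\tfrac1n\mathbb E[S(S-1)].\tag{7}$$
Appendix A shows that (7) can be positive for arbitrarily small $\mu$.

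**Convex losses.** Take $n$ independent copies of the construction. By (3), the conditional mean of $\mathcal S$ given the $n$ outcome-free timelines is $\mathcal R$. Jensen's inequality then gives $\mathbb E\varphi(\mathcal R)\le\mathbb E\varphi(\mathcal S)$ for every convex $\varphi:\mathbb R\to[0,\infty)$. The same holds with $M_0$ or $\mathcal W$ in place of $\mathcal S$. In particular, REACH also has the least mean absolute error of the four.

## 6 Conclusion

Once the outcome-free timeline is fixed, the only remaining randomness is the position at which the outcome interrupts it. Monte Carlo, SCOPE and naive importance sampling each use a sampled position to estimate the same sum $\sum_tp_t$. REACH evaluates that sum exactly, which accounts for all three comparisons.

### 6.1 Limitations

As in [1], the variance comparisons are at equal numbers of timelines, which need not cost equal numbers of tokens. The proof allows a window that never closes under $\hat P$, but $R$ may then take infinitely many steps to evaluate. The restriction to naive proposals cannot be dropped: for $\mu>0$, importance sampling from $P$ conditioned on the outcome has variance zero. We do not revisit the empirical findings of [1].

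### 6.2 Future Work

Equation (6) measures the variance removed by passing from SCOPE to REACH. Estimating this quantity on a pilot sample could help decide which outcomes justify the cost of outcome-free completions.

## Appendix A: A Rare Outcome for Which SCOPE Has Higher Variance Than Monte Carlo

The following is a shortened version of the example in [1]. Fix $\varepsilon\in(0,1)$. The first token is a non-outcome token $a$ with probability $\varepsilon$, and otherwise it closes the window. After $a$, the next token is $O$ or $a$ with equal probability. After $aa$, it is $O$ with probability one.

Then $\mu=\varepsilon$, and $S$ takes the values $0$, $\tfrac12$, $\tfrac32$ with probabilities $1-\varepsilon$, $\tfrac\varepsilon2$, $\tfrac\varepsilon2$. By (7),
$$\operatorname{Var}(\mathcal S)-\operatorname{Var}(M_0)=\frac{\varepsilon}{2n}\Bigl(-\frac14+\frac34\Bigr)=\frac{\varepsilon}{4n}>0.$$
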